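# Stability criteria for semi-infinite vector optimization on separable metric spaces with generating ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Pareto solution map of semi-infinite vector optimization problems under uniformly small continuous perturbations of the objective and the constraints. The decision space is a separable metric space. The objective space is a Banach space ordered by a closed convex pointed generating cone, whose interior may be empty. We characterize lower and upper semicontinuity of this map by the unperturbed data, assuming neither compactness of the decision space nor lower semicontinuity of the constraint set map. At a solvable problem, lower semicontinuity holds exactly when every Pareto solution is a limit of Slater points and the strict Pareto solutions having a compact relaxed level set are dense in the solution set. For order-unit norms we also compute the distance to the problems having no solution in a given set.

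**Mathematics Subject Classification** 90C29 · 90C31 · 90C34 · 49K40

**Keywords** Semi-infinite vector optimization · Pareto solution map · Semicontinuity · Generating cone · Stability radius

## 1 Introduction

Let $(\Omega,d)$ be a nonempty separable metric space and $T$ a nonempty compact Hausdorff space. Let $Y\ne\{0\}$ be a real Banach space ordered by a closed convex pointed cone $K$ which is *generating*, that is, $Y=K-K$. Cones with nonempty interior are generating, and so are the positive cones of Banach lattices such as $\ell^2$ and $L^1$.

The parameter space $P$ consists of all triples $p=(f,g,b)$ of continuous maps $f:\Omega\to Y$, $g:\Omega\times T\to\mathbb R^m$ and $b:T\to\mathbb R^m$. It carries the possibly infinite distance
$$\rho(p,p'):=\max\{\|f-f'\|,\ \|g-g'\|+\|b-b'\|\},$$
where functions have the supremum norm and $\mathbb R^m$ has the maximum norm. Each $p\in P$ defines the problem
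$$(\mathrm{SVO})_p:\qquad \min{}_K\, f(x)\quad\text{subject to}\quad x\in C(p),$$
where
$$C(p):=\{x\in\Omega\mid g(x,t)-b(t)\in-\mathbb R^m_+\ \ \forall t\in T\}.$$
We denote its Pareto and weak Pareto solution sets by $\mathcal S(p)$ and $\mathcal S^w(p)$. We ask when $\mathcal S$ is lower semicontinuous (lsc) or upper semicontinuous (usc) at a given $p_0=(f_0,g_0,b_0)$.

For a fixed compact feasible set, this question was treated by Xiang and Zhou [15] and Xiang and Yin [14]. Weak solutions had been considered by Yu [16] and by Chen and Craven [3]. Our starting point is the work of Chuong, Huy and Yao [5], where $\Omega$ is compact and $K=\mathbb R^s_+$. By their Theorem 4.1, lower semicontinuity of $\mathcal S$ at $p_0$ implies that every open set $V$ meeting $\mathcal S(p_0)$ contains some $\bar x\in\mathcal S(p_0)$ with
$$f_0^{-1}(f_0(\bar x))\cap C(p_0)\subset V.\tag{1.1}$$
By their Theorem 5.1, upper semicontinuity implies $\mathcal S(p_0)=\mathcal S^w(p_0)$. They prove both converses under the additional hypothesis that $C$ is lsc at $p_0$.

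Sufficient conditions were later given for noncompact constraint sets by Fan, Cheng and Wang [8] and for quasiconvex problems by Chuong [4]. Further stability results for semi-infinite problems appear in [9, 13], and linear perturbations on unbounded subsets of $\mathbb R^n$ are studied in [12]. To our knowledge, these works do not characterize semicontinuity without side conditions on the reference problem.

Our main result, Theorem 4.1, characterizes lower semicontinuity at every solvable $p_0$ in the setting above. It removes three hypotheses from [5, Theorem 4.1]: lower semicontinuity of $C$, compactness of $\Omega$, and the finite-dimensional componentwise order. Some compactness reappears as a consequence of stability. An example shows that the assumption $Y=K-K$ cannot be dropped. For order-unit norms, which cover the setting of [5], Theorem 4.8 gives an exact stability radius. Theorem 5.1 characterizes upper semicontinuity in the same generality as Theorem 4.1. All necessity statements refer to the full space $P$, not to subclasses such as convex problems.

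Density of strict solutions as a sufficient condition for lower semicontinuity is an idea found in Bednarczuk [1]. Our relaxed level sets are of the kind used for well-posedness in [7, 10], and perturbation by bump functions comes from [5, 14, 15]. The main new step is the necessity proof. Without compactness, the points competing with a solution may dominate it only approximately and need not accumulate. If $\operatorname{int}K=\emptyset$, approximate domination cannot in general be made exact by a small shift in a fixed direction.

Section 2 fixes the terminology. Section 3 determines when feasible points and solutions persist under perturbation. Sections 4 and 5 treat lower and upper semicontinuity, respectively.

## 2 Preliminaries

The assumptions of Sect. 1 on $\Omega,T,Y,K$ remain in force except in Example 4.4. We write $u\le v$ if $v-u\in K$.

**Definition 2.1**

(i) A point $x\in C(p)$ belongs to $\mathcal S(p)$ (resp., $\mathcal S^w(p)$) if no $z\in C(p)$ satisfies $f(x)-f(z)\in K\setminus\{0\}$ (resp., $f(x)-f(z)\in\operatorname{int}K$).

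(ii) A multifunction $F:P\rightrightarrows\Omega$ is *lsc* at $p_0\in\operatorname{dom}F$ if each open set meeting $F(p_0)$ meets $F(p)$ for all $p$ near $p_0$. It is *usc* at $p_0\in P$ if each open set containing $F(p_0)$ contains $F(p)$ for all $p$ near $p_0$.

The function $h_p(x):=\max_{t,j}\,(g_j(x,t)-b_j(t))$ is continuous because $T$ is compact. Moreover, $C(p)=\{h_p\le0\}$ and $|h_p-h_{p'}|\le\rho(p,p')$. We write $h_0:=h_{p_0}$. Given continuous $f:\Omega\to Y$ and $h:\Omega\to\mathbb R$, the parameter
$$[f,h]:=\big(f,\ g_0+(h-h_0)(1,\dots,1),\ b_0\big)$$
has feasible set $\{h\le 0\}$ and lies at distance $\max\{\|f-f_0\|,\|h-h_0\|\}$ from $p_0$. A *Slater point* is a point where $h_0<0$, and $D$ denotes the closure of the set of Slater points.

Put $q(z,y):=\operatorname{dist}(f_0(y)-f_0(z),K)$. Then
$$q(z,y)\le q(z,x)+q(x,y),\qquad q(z,y)\le\|f_0(z)-f_0(y)\|.\tag{2.1}$$
For $r\ge0$ define the *relaxed level set*
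$$L_r(y):=\{z\in\Omega\mid h_0(z)\le r,\ q(z,y)\le 2r\}.$$
These sets are closed and decrease to $L_0(y)=\{z\in C(p_0)\mid f_0(z)\le f_0(y)\}$ as $r\downarrow0$. Hence, for open $V\supset L_0(y)$,
$$L_r(y)\setminus V\text{ is compact for some }r>0\ \Longrightarrow\ L_\tau(y)\subset V\text{ for all small }\tau>0.\tag{2.2}$$
For $\bar x\in\mathcal S(p_0)$, the left-hand side of (1.1) equals $L_0(\bar x)$.

**Definition 2.2** A point $x$ is a *strict* Pareto solution of $(\mathrm{SVO})_{p_0}$ if $L_0(x)=\{x\}$. It is a *firm* solution if, in addition, $L_r(x)$ is compact for some $r>0$.

**Definition 2.3** Let $y\in\Omega$, $r>0$ and $V\subset\Omega$.

(i) A sequence $(z_k)_{k\ge1}$ in $\{h_0\le r\}$ is an *$r$-descent from $y$* if there are vectors $v_0\ge v_1\ge v_2\ge\cdots$ with $\|v_0-f_0(y)\|\le r$ and $\|v_k-f_0(z_k)\|\le r$ for $k\ge1$.

(ii) The pair $(y,r)$ is a *trap in $V$* if $h_0(y)\le-r$, $L_r(y)\subset V$, and every $r$-descent from $y$ has a cluster point in $\Omega$.

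Every $r$-descent from $y$ lies in $L_r(y)$. So the last requirement in (ii) holds whenever $L_r(y)$ is compact.

We use the following theorem of de Jeu and Messerschmidt [6, Theorem 1.4]. For a closed generating convex cone $K$ in a real Banach space $Y$, there are a constant $\kappa\ge1$ and continuous maps $v\mapsto v^\pm$ from $Y$ into $K$ such that
$$v=v^+-v^-,\qquad \|v^+\|+\|v^-\|\le\kappa\|v\|.\tag{2.3}$$

Finally, a set $A\subset\Omega$ without accumulation points is countable. Give its $j$th point $a_j$ an open ball of radius at most $\min\{1/j,\ \operatorname{dist}(a_j,A\setminus\{a_j\})/3\}$. These balls are pairwise disjoint and form a locally finite family. We call them *separating balls* for $A$. They may be shrunk freely.

## 3 Persistence of feasible points and of Pareto solutions

We begin with an elementary description of lower semicontinuity of the constraint set map.

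**Proposition 3.1** *The map $C$ is lsc at $p_0\in\operatorname{dom}C$ if and only if $C(p_0)=D$.*

*Proof* Clearly $D\subset C(p_0)$. A Slater point is feasible for all $p$ near $p_0$, which gives sufficiency. For $\varepsilon>0$, all feasible points of $[f_0,h_0+\varepsilon]$ are Slater points, which gives necessity. □

The next proposition adapts the usual existence argument by Zorn's lemma (see [11]).

**Proposition 3.2** *Let $(y,r)$ be a trap in $V$, and let $p=(f,g,b)$ satisfy $\rho(p,p_0)\le r$. Then there is $x\in\mathcal S(p)\cap V$ with $f(x)\le f(y)$.*

*Proof* The set $Z:=\{z\in C(p)\mid f(z)\le f(y)\}$ is closed, contains $y$, and lies in $L_r(y)\subset V$. Let $\Gamma$ be a nonempty chain in $f(Z)$ and put $Z_v:=\{z\in Z\mid f(z)\le v\}$. Since $\Omega$ is second countable, $\bigcap_{v\in\Gamma}Z_v=\bigcap_kZ_{v_k}$ for some sequence $(v_k)$ in $\Gamma$. Replacing $v_k$ by the least of $v_1,\dots,v_k$, we may assume that this sequence is nonincreasing.

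Write $v_k=f(z_k)$ with $z_k\in Z$, and put $v_0:=f(y)$. Then $(z_k)$ is an $r$-descent from $y$, so it has a cluster point. This point lies in every $Z_{v_k}$, and hence $\Gamma$ has a lower bound in $f(Z)$. By Zorn's lemma, $f(Z)$ has a minimal element $f(x)$ with $x\in Z$, and then $x\in\mathcal S(p)$. □

The converse requires three lemmas. The first raises the objective slightly so that countably many vectors suffice to minorize its values.

**Lemma 3.3** *Let $r>0$, let $\theta:\Omega\to[0,r]$ be continuous, and put $V:=\{\theta>0\}$. There are a continuous $u:\Omega\to K$ with $\|u(x)\|\le\kappa\theta(x)$ and a map $w:V\to Y$ with countable range such that*
$$w(x)\le f_0(x)+u(x),\qquad\|w(x)-f_0(x)\|\le2r\qquad\forall x\in V.$$

*Proof* Let $\{c_n\}$ be dense in $f_0(\Omega)$. The open sets $\{x\in V\mid\|f_0(x)-c_n\|<\theta(x)\}$ cover $V$. Take a subordinate locally finite partition of unity $\{\varphi_n\}$ on $V$ and put $\varphi:=\sum_n\varphi_nc_n$. Then $\|\varphi(x)-f_0(x)\|<\theta(x)$ on $V$.

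Set $u:=(\varphi-f_0)^+$ on $V$ and $u:=0$ elsewhere. The bound $\|u(x)\|\le\kappa\theta(x)$ shows that $u$ is continuous on $\Omega$. Also, $f_0+u\ge\varphi$ on $V$. Each $\varphi(x)$ is a finite linear combination of the vectors $c_n^\pm\in K$. Lowering its coefficients slightly to rational numbers gives $w(x)\le\varphi(x)$ with $\|w(x)-\varphi(x)\|\le r$. There are only countably many such rational combinations. □

A union of sequences without cluster points may have accumulation points. The second lemma removes them.

**Lemma 3.4** *Let $X\subset\Omega$ be closed, $\delta>0$, and $I$ countable. For each $i\in I$, let $(z^i_k)_k$ be a sequence in $X$ without cluster points. There are indices $k(i,1)<k(i,2)<\cdots$ and pairwise distinct points $a_{i,n}\in X$ $(i\in I,\ n\ge1)$, forming a set without accumulation points, such that*
$$\|f_0(a_{i,n})-f_0(z^i_{k(i,n)})\|\le\delta.$$

*Proof* By paracompactness, $X$ has a locally finite cover by nonempty closed sets $X_j$ with $\operatorname{diam}f_0(X_j)\le\delta$. Let $M_j\subset X_j$ be a singleton if $X_j$ is compact, and an infinite set without accumulation points otherwise. Then $\bigcup_jM_j$ has no accumulation point.

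For any $i$ and $l$, the set
$$\bigcup\{M_j\mid z^i_k\in X_j\text{ for some }k>l\}\tag{3.1}$$
is infinite. This is clear if one of the sets $X_j$ involved is noncompact. Otherwise infinitely many $j$ are involved, since no tail of the sequence lies in a compact set. As each point belongs to only finitely many $X_j$, the claim follows.

Enumerate the pairs $(i,n)$ so that $(i,n)$ precedes $(i,n+1)$, and put $k(i,0):=0$. At stage $(i,n)$, choose an unused point $a_{i,n}$ of (3.1) with $l=k(i,n-1)$, and let $k(i,n)$ be a corresponding index $k$. □

The third lemma prescribes the value of a map at one point, in such a way that every new value lies above either the old value or the prescribed one.

**Lemma 3.5** *Let $f_1:\Omega\to Y$ be continuous, $B$ an open ball centered at $a$, and $v\in Y$ with $\|f_1(x)-v\|\le c$ on $B$. There are continuous maps $\beta:\Omega\to[0,1]$ and $\eta:\Omega\to Y$, vanishing outside $B$, such that $\beta(a)=1$, $\|\eta\|\le\kappa c$, $f_1(a)+\eta(a)=v$, and*
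$$\eta\ge0\ \text{ on }\{\beta=0\},\qquad f_1+\eta\ge v\ \text{ on }\{\beta>0\}.$$

*Proof* Choose continuous $\alpha,\beta:\Omega\to[0,1]$ vanishing outside $B$, with $\beta(a)=1$ and $\alpha=1$ on $\{\beta>0\}$. Put $\eta:=\alpha(v-f_1)^+-\beta(v-f_1)^-$. On $\{\beta>0\}$ we have $f_1+\eta=v+(1-\beta)(v-f_1)^-$. All assertions now follow from (2.3). □

The following proposition is the main step of the paper.

**Proposition 3.6** *Let $U,V\subset\Omega$ be open with $\operatorname{cl}U\subset V$, and suppose that there is no trap in $V$. Then there are parameters $p$ arbitrarily close to $p_0$ with $\mathcal S(p)\cap U=\emptyset$. If $\operatorname{int}K\neq\emptyset$, they can be chosen with $\mathcal S^w(p)\cap U=\emptyset$.*

*Proof* Fix $r>0$ and a unit vector $e\in K$, taken in $\operatorname{int}K$ when possible. Put $\theta(x):=\min\{r,\operatorname{dist}(x,\Omega\setminus V)\}$, with $\theta\equiv r$ if $V=\Omega$. Take $u,w$ from Lemma 3.3 and set $f_1:=f_0+u+\theta e$. Then $\|f_1-f_0\|\le(\kappa+1)r$, $f_1=f_0$ outside $V$, and
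$$f_1\ge f_0+\theta e,\qquad f_1\ge w+\theta e\qquad\text{on }V.\tag{3.2}$$

Let $G$ be the set of Slater points $y\in V$ with $L_0(y)\subset V$. Write $w(G)=\{w_i\mid i\in I\}$, where $I$ is countable and $w_i=w(y_i)$ with $y_i\in G$. Let $I_1$ consist of those $i$ for which $L_{2r}(y_i)\setminus V$ is noncompact, and put $I_2:=I\setminus I_1$.

*Step 1: dominating points outside $V$.* For $i\in I_1$, the closed set $L_{2r}(y_i)\setminus V$ contains a sequence without cluster points. Apply Lemma 3.4 with $X=\{h_0\le2r\}\setminus V$ and $\delta=r$, and keep one point for each $i$. We obtain distinct points $a_i\in X$, with no accumulation point, such that $q(a_i,y_i)\le5r$.

Thus $\operatorname{dist}(w_i-f_0(a_i),K)\le7r$. So there is $c_i\in Y$ with $\|c_i\|\le8r$ and $f_0(a_i)-c_i\le w_i$. In particular,
$$f_0(a_i)-c_i^+\le w_i.\tag{3.3}$$

*Step 2: decreasing chains inside $V$.* For $i\in I_2$, (2.2) gives $0<\tau\le\min\{r,-h_0(y_i)\}$ with $L_\tau(y_i)\subset V$. Since $(y_i,\tau)$ is not a trap, some $\tau$-descent from $y_i$ has no cluster point. It is also an $r$-descent; denote its vectors by $v^i_k$.

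Apply Lemma 3.4 to these descents with $X=\{h_0\le r\}$ and $\delta=r$. The resulting points satisfy $q(a_{i,n},y_i)\le3r$, so they lie in $L_{2r}(y_i)$. For each $i$, the compact set $L_{2r}(y_i)\setminus V$ contains only finitely many of them. After deleting those and renumbering, all $a_{i,n}$ lie in $V$. Define
$$v_{i,n}:=v^i_{k(i,n)}+(w_i-v^i_0)-\Big(1-\frac1n\Big)re.$$
Since $\|w_i-v_0^i\|\le3r$, we have
$$v_{i,1}\le w_i,\qquad v_{i,n+1}\le v_{i,n}-\frac{r}{n(n+1)}\,e,\qquad\|v_{i,n}-f_0(a_{i,n})\|\le6r.\tag{3.4}$$

*Step 3: the perturbation.* The points $a_i$ and $a_{i,n}$ are distinct and have no accumulation point. Choose separating balls $B_i$ and $B_{i,n}$ for them so small that $B_i\cap U=\emptyset$, $B_{i,n}\subset V$, and $\|f_1(x)-v_{i,n}\|\le(\kappa+8)r$ on $B_{i,n}$.

For $i\in I_1$, take a continuous $\beta_i:\Omega\to[0,1]$ vanishing outside $B_i$ with $\beta_i(a_i)=1$, and put $\eta_i:=-\beta_ic_i^+$. For $i\in I_2$, take $\beta_{i,n},\eta_{i,n}$ from Lemma 3.5, applied to $B_{i,n}$ and $v_{i,n}$. Put
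$$\beta:=\sum\beta_i+\sum\beta_{i,n},\qquad \eta:=\sum\eta_i+\sum\eta_{i,n}.$$
These sums are locally finite, hence continuous. Define
$$f:=f_1+\eta,\qquad h:=h_0+\theta-3r\beta,\qquad p:=[f,h].$$
Then $\rho(p,p_0)\le(\kappa^2+9\kappa+1)r$. Outside $V$ we have $f\le f_0$ and $h\le h_0$. All the points $a_i,a_{i,n}$ belong to $C(p)$, and $f(a_{i,n})=v_{i,n}$. By (3.3) and (3.4),
$$\text{for each }i\in I\text{ there is }a\in C(p)\text{ with }f(a)\le w_i.\tag{3.5}$$

*Step 4: no solution lies in $U$.* Let $x\in U\cap C(p)$, so that $x$ lies in no $B_i$. We find $z\in C(p)$ and $\tau>0$ with $f(z)\le f(x)-\tau e$. If $\beta(x)=0$, then $f(x)\ge f_1(x)$ and $h_0(x)\le-\theta(x)<0$, so $x$ is a Slater point. There are three cases.

(a) If $\beta(x)>0$, then $\beta_{i,n}(x)>0$ for some $(i,n)$, so $f(x)\ge v_{i,n}$. By (3.4) we can take $z=a_{i,n+1}$.

(b) If $\beta(x)=0$ and $x\in G$, then (3.5) and (3.2) give $z\in C(p)$ with $f(z)\le w(x)\le f(x)-\theta(x)e$.

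(c) If $\beta(x)=0$ and $x\notin G$, there is $z\in L_0(x)\setminus V$. Then $z\in C(p)$ and $f(z)\le f_0(z)\le f_0(x)\le f(x)-\theta(x)e$.

Thus $x\notin\mathcal S(p)$, and $x\notin\mathcal S^w(p)$ if $e\in\operatorname{int}K$. Since $r>0$ was arbitrary, the proposition follows. □

## 4 Characterization of lower semicontinuity of the Pareto solution map

We now prove the main result.

**Theorem 4.1** *Let $\Omega$ be a separable metric space and $K$ a closed convex pointed generating cone in the Banach space $Y$. Then $\mathcal S$ is lsc at $p_0\in\operatorname{dom}\mathcal S$ if and only if*

(i) *$\mathcal S(p_0)\subset D$, and*

(ii) *the firm solutions are dense in $\mathcal S(p_0)$.*

*Proof* Assume (i) and (ii), and let $V$ be an open set meeting $\mathcal S(p_0)$. It contains a firm solution $x$, and $x\in D$. By (2.2), $L_{2r}(x)$ is a compact subset of $V$ for some $r>0$. Choose a Slater point $y$ with $\|f_0(y)-f_0(x)\|\le r$ and put $\tau:=\min\{r,-h_0(y)\}$. By (2.1), $L_\tau(y)\subset L_{2r}(x)$, so $(y,\tau)$ is a trap in $V$. Proposition 3.2 shows that $\mathcal S(p)$ meets $V$ whenever $\rho(p,p_0)\le\tau$.

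Conversely, let $\mathcal S$ be lsc at $p_0$. Then there is a trap in every open set $V$ meeting $\mathcal S(p_0)$. Otherwise Proposition 3.6, applied to a small ball $U$ around a point of $V\cap\mathcal S(p_0)$, would contradict lower semicontinuity. For a trap $(y,r)$ in $V$, the point $y$ is a Slater point of $V$. This proves (i).

To prove (ii), let $V_0$ be an open set meeting $\mathcal S(p_0)$. Suppose that an open set $V_{k-1}$ meeting $\mathcal S(p_0)$ has been chosen. Take a trap $(y_k,r_k)$ in $V_{k-1}$. Proposition 3.2 with $p=p_0$ gives $x_k\in\mathcal S(p_0)$ with $f_0(x_k)\le f_0(y_k)$. The set
$$N_k:=\{z\in\Omega\mid h_0(z)\le r_k,\ \|f_0(z)-f_0(x_k)\|\le r_k,\ d(z,x_k)\le1/k\}$$
is a closed neighborhood of $x_k$. Every sequence in $N_k$ is an $r_k$-descent from $y_k$, with $v_0=f_0(y_k)$ and $v_j=f_0(x_k)$ for $j\ge1$. Therefore $N_k$ is compact and $N_k\subset L_{r_k}(y_k)\subset V_{k-1}$. Continue with $V_k:=\operatorname{int}N_k$, which contains $x_k$.

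The compact sets $N_k$ decrease to a single point $x^*\in V_0$. Since $x_k\to x^*$, we have $x^*\in C(p_0)$. By (2.1), $q(x^*,y_k)\le r_k$, and hence
$$L_{r_k/2}(x^*)\subset L_{r_k}(y_k)\subset N_{k-1}\qquad\forall k\ge2.$$
It follows that $L_0(x^*)=\{x^*\}$ and that $L_{r_2/2}(x^*)$ is compact. So $x^*$ is a firm solution in $V_0$. □

The first example shows that $\mathcal S$ can be lsc when $C$ is not.

*Example 4.2* Let $\Omega=[0,\infty)$, $K=\mathbb R^2_+$, $f_0(x)=(x,|x-\tfrac12|)$, $g_0(x,t)=\min\{x-1,0\}$ and $b_0=0$. Then $C(p_0)=\Omega$ and $D=[0,1]$, so $C$ is not lsc at $p_0$. We have $\mathcal S(p_0)=[0,\tfrac12]\subset D$. Every solution is firm, because $f_0$ is injective and the sets $L_r(x)$ are bounded. Hence $\mathcal S$ is lsc at $p_0$.

The second shows that the conditions of [5] do not suffice on noncompact spaces.

*Example 4.3* Let $\Omega=Y=\mathbb R$, $K=\mathbb R_+$, $h_0\equiv-1$ and $f_0(x)=x^2\exp(-x^2)$. Then $C$ is constant near $p_0$, $\mathcal S(p_0)=\{0\}$, and (1.1) holds. However, $L_r(0)$ is unbounded for all $r>0$, so $\mathcal S$ is not lsc at $p_0$.

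The third shows that Theorem 4.1 fails for every closed convex pointed cone $K\ne\{0\}$ such that $K-K$ is not dense. In finite dimensions, the generating cones are therefore exactly the nonzero closed convex pointed cones for which the theorem holds on all separable metric spaces.

*Example 4.4* For such a cone, choose $e\in K\setminus\{0\}$, a norm-one functional $\lambda$ vanishing on $K$, and $u\in Y$ with $\lambda(u)=1$. Let $(s_n)_{n\ge2}$ be dense in $[0,1]$. Put $\Omega:=[0,1]\cup\{2,3,\dots\}$, $h_0\equiv-1$, and
$$f_0(x):=xu\quad(x\in[0,1]),\qquad f_0(n):=s_nu+e/n\quad(n\ge2).$$
Comparable vectors have the same value of $\lambda$, so $\mathcal S(p_0)=[0,1]$. No solution $x$ is firm, since $L_r(x)$ contains infinitely many integers for each $r>0$.

Now let $x_0\in[0,1]$, $0<\varepsilon<1/3$ and $\rho(p,p_0)\le\varepsilon$. Then $C(p)=\Omega$ and $|\lambda(f(x))-x|\le\varepsilon$ on $[0,1]$. Take a closed interval $J\subset[0,1]$ of length $3\varepsilon$ containing $x_0$. The interval $\lambda(f(J))$ is nondegenerate, so it contains a number $c$ different from all $\lambda(f(n))$, $n\ge2$. The set $Z:=\{x\in\Omega\mid\lambda(f(x))=c\}$ is nonempty, compact, and within $5\varepsilon$ of $x_0$. The compact set $f(Z)$ has a minimal element, and its preimages in $Z$ belong to $\mathcal S(p)$. Thus $\mathcal S$ is lsc at $p_0$, although (ii) fails.

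In view of Proposition 3.1, the next corollary contains [5, Theorem 4.1].

**Corollary 4.5** *Let $\Omega$ be compact and $p_0\in\operatorname{dom}\mathcal S$. Then $\mathcal S$ is lsc at $p_0$ if and only if $\mathcal S(p_0)\subset D$ and every open $V$ meeting $\mathcal S(p_0)$ contains some $\bar x\in\mathcal S(p_0)$ satisfying (1.1).*

*Proof* A firm solution in $V$ satisfies (1.1), which gives necessity. The sufficiency argument in Theorem 4.1 uses only that $x\in D$, that $L_0(x)\subset V$, and that $L_r(x)$ is compact for some $r>0$. It therefore applies to $\bar x$. □

**Corollary 4.6** *Let $\operatorname{int}K\ne\emptyset$ and $p_0\in\operatorname{dom}\mathcal S^w$. Then $\mathcal S^w$ is lsc at $p_0$ if and only if $\mathcal S^w(p_0)\subset D$ and the firm solutions are dense in $\mathcal S^w(p_0)$.*

*Proof* Repeat the proof of Theorem 4.1 for open sets meeting $\mathcal S^w(p_0)$, using $\mathcal S(p)\subset\mathcal S^w(p)$ and the last assertion of Proposition 3.6. □

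**Corollary 4.7** *Suppose that no point of $\Omega$ has a compact neighborhood, as when $\Omega$ is a ball of an infinite-dimensional separable Banach space. Then $\mathcal S$ is lsc at no point of its domain, and the problems without Pareto solutions are dense in $P$.*

*Proof* As in the proof of Theorem 4.1, a trap would produce a compact neighborhood $N_1$. So there is no trap for any $p_0$, and Proposition 3.6 applies with $U=V=\Omega$. □

We close this section with a quantitative result, in the spirit of the distance to unsolvability studied for linear problems in [2]. The norm of $Y$ is an *order-unit norm* if its closed unit ball is $\{v\mid-e\le v\le e\}$ for some $e\in K$. An example is the maximum norm on $\mathbb R^s$ with $K=\mathbb R^s_+$.

**Theorem 4.8** *Let $Y$ have an order-unit norm. For every $p_0\in P$ and every $V\subset\Omega$,*
$$\inf\{\rho(p,p_0)\mid\mathcal S(p)\cap V=\emptyset\}=\sup\{r\mid\text{there is a trap }(y,r)\text{ in }V\},$$
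*where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. For $\mathbb R^s$ with the maximum norm and $K=\mathbb R^s_+$, a pair $(y,r)$ with $r>0$ is a trap in $V$ exactly when $h_0(y)\le-r$ and $L_r(y)$ is a compact subset of $V$.*

*Proof* The inequality "$\ge$" is Proposition 3.2. For the reverse inequality, let $r$ exceed the supremum and let $\delta>0$. Note that $q(z,y)\le2r$ now means $f_0(z)\le f_0(y)+2re$.

Put $X:=\{h_0\le r\}$ and take a locally finite closed cover $\{X_j\}$ of $X$ with $\operatorname{diam}f_0(X_j)\le\delta$. Choose one point from each nonempty $X_j\setminus V$. The resulting set $A_1$ has no accumulation point. For $a\in A_1$, put $v_a:=f_0(a)-(r+4\delta)e$.

Let $\{y_i\}$ be a countable dense subset of $N:=\{y\mid h_0(y)\le-r,\ L_r(y)\subset V\}$. Since $(y_i,r)$ is not a trap, there is an $r$-descent from $y_i$ without cluster points, with vectors $v^i_k$. Take $a_{i,n}$ from Lemma 3.4 and put $v_{i,n}:=v^i_{k(i,n)}-(3-1/n)\delta e$. These vectors decrease strictly in $n$, and
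$$f_0(a_{i,n})-(r+4\delta)e\le v_{i,n}\le f_0(a_{i,n})+(r-\delta)e.$$
For $a=a_{i,n}\notin A_1$, put $v_a:=v_{i,n}$. Then $v_{a_{i,n}}\le v_{i,n}$ holds for all $i,n$, including when $a_{i,n}\in A_1$.

Choose separating balls $B_a$ for $A:=A_1\cup\{a_{i,n}\}$ on which $\|f_0(x)-f_0(a)\|\le\delta/2$. Choose continuous $\beta_a:\Omega\to[0,1]$ vanishing outside $B_a$ and equal to $1$ exactly at $a$. Define
$$f:=f_0+re-\sum_a\beta_a\,(f_0+re-v_a),\qquad h:=h_0+r-2r\sum_a\beta_a,\qquad p:=[f,h].$$
Then $\rho(p,p_0)\le r+5\delta$, $A\subset C(p)$, and $f(a)=v_a$ on $A$. Let $x\in V\cap C(p)$.

(a) If $x\in A$, then $x=a_{i,n}\notin A_1$, and $a_{i,n+1}$ dominates $x$.

(b) If $x\in B_a\setminus\{a\}$, then $f(x)-f(a)\ge(1-\beta_a(x))(\delta/2)e$, so $a$ dominates $x$.

(c) Otherwise $h_0(x)\le-r$ and $f(x)=f_0(x)+re$. If $L_r(x)\not\subset V$, some $a\in A_1$ satisfies $f_0(a)\le f_0(x)+(2r+\delta)e$, whence $f(a)\le f(x)-3\delta e$. If $L_r(x)\subset V$, choose $y_i$ with $\|f_0(y_i)-f_0(x)\|\le\delta$. Then $f(a_{i,1})\le v^i_0-2\delta e\le f(x)-\delta e$.

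Thus $\mathcal S(p)\cap V=\emptyset$, and the formula follows.

For the last assertion, it suffices to show that every sequence $(z_k)$ in $L_r(y)$ has a subsequence which is an $r$-descent from $y$. We may assume that each coordinate $f_0^j(z_k)$ is monotone in $k$. If it is nonincreasing, let the $j$th coordinate of $v_k$ be $f_0^j(z_k)-r$. Otherwise it increases to a limit $\ell_j\le f_0^j(y)+2r$, and we take $\ell_j-r$. With $v_0:=f_0(y)+re$, these vectors satisfy Definition 2.3(i) after finitely many terms are discarded. □

## 5 Characterization of upper semicontinuity of the Pareto solution map

For $F:P\rightrightarrows\Omega$, put $\delta_F(x):=\inf\{\rho(p,p_0)\mid x\in F(p)\}$. Then $F$ is usc at $p_0$ if and only if
$$\text{every sequence in }\Omega\setminus F(p_0)\text{ with }\delta_F(x_k)\to0\text{ has a cluster point in }F(p_0).\tag{5.1}$$
Indeed, if a sequence violates (5.1), the complement of its closure is an open set violating upper semicontinuity. Conversely, if $W\supset F(p_0)$ is open, $p_k\to p_0$ and $x_k\in F(p_k)\setminus W$, then $(x_k)$ violates (5.1).

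It remains to express $\delta_{\mathcal S}$ by the data. Put $\sigma(v):=\operatorname{dist}(v,Y\setminus K)$ and
$$\mu(x):=\max\Big\{0,\ h_0(x),\ \sup_{z\in\Omega}\min\big\{-h_0(z),\ \tfrac12\sigma(f_0(x)-f_0(z))\big\}\Big\}\in[0,\infty].$$

**Theorem 5.1** *Let $\Omega,Y,K$ be as in Theorem 4.1 and let $p_0\in P$. There is $c\ge1$, depending only on $Y$ and $K$, such that $\mu\le\delta_{\mathcal S}\le c\mu$. One can take $c=1$ if $Y$ has an order-unit norm or if $\operatorname{int}K=\emptyset$. Consequently, $\mathcal S$ is usc at $p_0$ if and only if every sequence in $\Omega\setminus\mathcal S(p_0)$ with $\mu(x_k)\to0$ has a cluster point in $\mathcal S(p_0)$.*

*Proof* Let $x\in\mathcal S(p)$ and $\rho(p,p_0)\le r<\infty$. Then $h_0(x)\le r$. A point $z$ with $-h_0(z)>r$ and $\sigma(f_0(x)-f_0(z))>2r$ would satisfy $z\in C(p)$ and $f(x)-f(z)\in\operatorname{int}K$, which is impossible. Hence $\mu(x)\le r$, and so $\mu\le\delta_{\mathcal S}$. For the upper bound, fix $x$ with $\mu(x)<\infty$ and consider two cases.

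(a) Let $\operatorname{int}K\ne\emptyset$. Choose $e$ with $\sigma(e)\ge1$ and put $c:=\|e\|\ge1$. For an order-unit norm, the order unit gives $c=1$. Let $r>\mu(x)$ and $0<\varepsilon<r$. Take a continuous $\beta:\Omega\to[0,1]$ with $\beta(x)=1$ and $\|f_0(z)-f_0(x)\|\le\varepsilon$ whenever $\beta(z)>0$. Put
$$v:=f_0(x)-re,\qquad f:=(1-\beta)(f_0+re)+\beta v,\qquad p:=[f,\ h_0+r-2r\beta].$$
Then $\rho(p,p_0)\le cr+\varepsilon$, $x\in C(p)$, $f(x)=v$, and $f\ge v$ on $\{\beta>0\}$. Suppose that $z\in C(p)$, $\beta(z)=0$ and $f(z)\le v$. Then $-h_0(z)\ge r$ and $f_0(x)-f_0(z)\ge2re$, which gives $\mu(x)\ge r$, a contradiction. Thus $x\in\mathcal S(p)$, and $\delta_{\mathcal S}(x)\le c\mu(x)$.

(b) Let $\operatorname{int}K=\emptyset$, so that $\mu=\max\{0,h_0\}$. Given $\varepsilon>0$, apply Lemma 3.3 with $\theta\equiv\varepsilon$ and put $f_1:=f_0+u$. The set $E:=w(\Omega)+K$ contains $f_1(\Omega)+K$ and is a countable union of closed nowhere dense sets. By Baire's theorem, there is $v\notin E$ with $\|v-f_1(x)\|<\varepsilon$.

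Lemma 3.5, applied on a small ball around $x$, gives $\beta,\eta$ with $\|\eta\|\le\kappa\varepsilon$. Put $f:=f_1+\eta$ and $p:=[f,h_0-\mu(x)]$. Then $x\in C(p)$ and $f(x)=v$. Suppose that $f(z)\le v$. If $\beta(z)=0$, then $v\in f_1(z)+K\subset E$, which is false. Hence $\beta(z)>0$, and so $f(z)=v$. Thus $x\in\mathcal S(p)$, with $\rho(p,p_0)\le\max\{2\kappa\varepsilon,\mu(x)\}$. Letting $\varepsilon\downarrow0$ gives $\delta_{\mathcal S}(x)\le\mu(x)$.

The last assertion follows from (5.1). □

If $\Omega$ is compact, the criterion reduces to $\mu^{-1}(0)=\mathcal S(p_0)$, because $\mu$ is lower semicontinuous. We always have $\mathcal S(p_0)\subset\mathcal S^w(p_0)\subset\mu^{-1}(0)$, and the second inclusion is an equality when $C(p_0)=D$. This recovers [5, Theorem 5.1].

For cones such as $\ell^2_+$, upper semicontinuity is very restrictive.

**Corollary 5.2** *Let $\operatorname{int}K=\emptyset$. Then $\mathcal S$ is usc at $p_0$ if and only if $\mathcal S(p_0)=C(p_0)$ and $C$ is usc at $p_0$. For $p_0\in\operatorname{dom}\mathcal S$, the map $\mathcal S$ is both usc and lsc at $p_0$ if and only if $C$ is both usc and lsc at $p_0$, $\mathcal S(p_0)=C(p_0)$, and the firm solutions are dense in $C(p_0)$.*

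*Proof* By Theorem 5.1, $\delta_{\mathcal S}=\max\{0,h_0\}=\delta_C$. Constant sequences in (5.1) show that upper semicontinuity of $\mathcal S$ forces $\mathcal S(p_0)=C(p_0)$. Under this equality, (5.1) is the same condition for $\mathcal S$ and for $C$. The second assertion now follows from Theorem 4.1 and Proposition 3.1. □
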